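# Sharp Sobolev Approximation Rates for Shallow Neural Networks on Many-Electron Wave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast shallow neural networks can approximate solutions of the electronic Schrödinger equation in the energy norm. Existing estimates rest on spectral Barron regularity, which the Coulomb cusps limit, and they give no exponent above $1/2$ that is uniform in the number $N$ of electrons. We show that a network with $n$ neurons, multiplied by a fixed smooth envelope, approximates every bound state of every molecule in $H^1(\mathbb R^{3N})$ with error $O(n^{-3/4})$. No Jastrow factor is needed. For every ground state we prove a matching lower bound, valid for all continuous activation functions and unrestricted weights. The best variational energy therefore has an error of exact order $n^{-3/2}$. We first embed the wave function, scale by scale, into approximation classes over a weighted Sobolev space, and then derive the rates.

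## 1 Introduction

Neural networks have become a standard tool for high-dimensional partial differential equations. One of their most successful applications is the computation of molecular ground states by variational Monte Carlo (Hermann et al., 2020; Pfau et al., 2020). There, a network multiplied by a decaying envelope serves as a trial function for the operator

$$
H=-\Delta+V,\qquad V(x)=-\sum_{i=1}^N\sum_{\nu}\frac{Z_\nu}{|x_i-a_\nu|}+\sum_{i<j}\frac1{|x_i-x_j|}
$$

on $\mathbb R^d$, $d=3N$. The finitely many nuclei have distinct positions $a_\nu\in\mathbb R^3$ and charges $Z_\nu>0$. The error in the energy is quadratic in the $H^1$ error of the trial function. A basic question is thus how the $H^1$ error decays with the size of the network, and whether the exponent deteriorates as $N$ grows.

For shallow networks, this question has been approached through the spectral Barron spaces $\mathcal B^s$, defined by $\langle\xi\rangle^s\hat f\in L^1$, where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The sampling argument of Barron (1993) gives the rate $n^{-1/2}$. In $H^1$ it requires $s\geq1$ for cosine networks, and the theorem of Abdeljawad and Dittrich (2024) for decaying activations on unbounded domains requires $s>2$. For fixed $s$, the known refinements improve the exponent only by $O(1/d)$ (Siegel and Xu, 2022). Analyses of neural eigenvalue solvers accordingly tend to assume potentials more regular than $V$ (Dus and Ehrlacher, 2024).

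The Barron regularity of Coulombic wave functions is now well understood. Yserentant (2026) proved that they belong to $\mathcal B^s$ for $s<1$, and in general not to $\mathcal B^1$. Ming and Yu (2025) extended this to other singular potentials. After division by a suitable Jastrow factor, the sharp range becomes $s<2$ (Ehrlacher, 2026; Ming and Yu, 2026a). Ming and Yu (2026b) established sharp mixed Barron regularity. They asked whether networks adapted to this structure can achieve better rates than isotropic Barron regularity provides.

Other approximation results concern different models or few particles. Sparse expansions in Slater determinants converge with an order independent of $N$ (Yserentant, 2010). Anisotropic Gauss–Hermite functions reach arbitrary algebraic orders up to a small residual error (Scholz and Yserentant, 2017). Deep networks converge exponentially for point and edge singularities in two and three dimensions (Marcati et al., 2023). To our knowledge, the optimal rate of shallow networks for the many-electron equation has remained open.

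### 1.1 Contributions and Discussion

For a continuous activation function $\sigma$, let

$$
\Sigma_n=\Big\{\sum_{i=1}^nc_i\,\sigma\circ\ell_i:\ c_i\in\mathbb R,\ \ell_i\text{ affine}\Big\},\qquad \Sigma_0=\{0\}.
$$

Let $\mathcal R_n\supset\Sigma_n$ be the set of sums $\sum_{i=1}^ng_i(\theta_i\cdot x)$ with arbitrary continuous profiles $g_i$. The collision set $\Gamma\subset\mathbb R^d$ consists of the configurations in which an electron meets a nucleus or another electron. Bound states and ground states, with or without the Pauli principle, are defined in Section 2.1.

The following statement combines Theorems 12 and 14 with Proposition 15.

**Theorem 1 (Exact Order of Approximation).** *Let $N\geq1$, let $\psi$ be a bound state with decay rate $\kappa_0$, and let $\omega(x)=e^{-\kappa\langle x\rangle}$ with $0<\kappa<\kappa_0$.*

*(i) If $\sigma$ satisfies Assumption 4, which covers ReLU, softplus, GELU, SiLU, tanh and the logistic function, then*

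$$
\inf_{g\in\Sigma_n}\|\psi-\omega g\|_{H^1(\mathbb R^{3N})}\lesssim n^{-3/4}.
$$

*(ii) If $\psi$ does not vanish identically on $\Gamma$, then*

$$
\inf_{g\in\mathcal R_n}\|\psi-\omega g\|_{H^1(\mathbb R^{3N})}\gtrsim n^{-3/4}.
$$

*(iii) Every ground state satisfies the hypothesis of (ii).*

Rates better than the Barron rate, as sought by Ming and Yu (2026b), are therefore attained by ordinary shallow networks. The exponent is the same for hydrogen and for every larger molecule, and there is no logarithmic factor. The lower bound applies to each individual ground state, and it persists if every neuron may choose its own activation function.

**Corollary 2 (Exact Order of the Variational Energy).** *Let $E$ be the energy of a ground state $\psi$, and let $\sigma,\omega$ be as in Theorem 1(i). Let $E_n$ be the infimum of the Rayleigh quotient of $H$ over all nonzero $\omega g\in H^1$, $g\in\Sigma_n$, in the symmetry sector of $\psi$. Then, for all sufficiently large $n$,*

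$$
E_n-E\asymp n^{-3/2}.
$$

The exponent can be read off from a single cusp. The part of a cusp at length scale $t$ has $H^1$ norm of order $t^{3/2}$. Resolving it takes about $t^{-2}$ directions in the three-dimensional normal space, so $n$ neurons reach $t=n^{-1/2}$. The main task is to show that simultaneous and nested collisions of many particles cost no more than this.

The constants in our estimates depend on the molecule, and we do not claim that they are polynomial in $N$. The results concern best approximation and say nothing about training. The lower bound does not cover deeper networks, nonsmooth Jastrow factors, or networks that receive interparticle distances as inputs.

## 2 Preliminaries

We write $B$ for the closed unit ball of $\mathbb R^d$, $|K|$ for the volume of $K$, and $\mathbb D=\{1,\frac12,\frac14,\dots\}$. Unless stated otherwise, constants may depend on the molecule, the bound state, the activation and the fixed parameters. They never depend on $n$ or on the bodies, centres and scales introduced below.

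### 2.1 Bound States and Weighted Spaces: Definition and Properties

We write the potential as

$$
V(x)=\sum_e\frac{q_e}{|L_ex-o_e|},
$$

where $q_e\neq0$ and each $L_e:\mathbb R^d\to\mathbb R^3$ has orthonormal rows. The sets $\Gamma_e=\{L_ex=o_e\}$ are distinct affine subspaces of codimension three, and their union is $\Gamma$.

Let $\mathcal A$ be either the identity or the antisymmetrizer over electrons of equal spin, for a fixed assignment of spins. Its range is called the symmetry sector.

**Definition 3 (Bound States and Ground States).** A *bound state* with decay rate $\kappa_0>0$ is a nonzero, real, continuous solution $\psi\in H^1(\mathbb R^d)$ of $H\psi=E\psi$ with $|\psi(x)|\lesssim e^{-\kappa_0|x|}$. A *ground state* is a real eigenfunction at the bottom of the spectrum of $H$ restricted to the sector, provided that this eigenvalue lies below the essential spectrum of the restriction.

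Every real eigenfunction below the essential spectrum of its sector is a bound state. Indeed, it decays exponentially in $L^2$ (Yserentant, 2010, Chapter 5), and it is continuous and satisfies a uniform local $L^2$–$L^\infty$ estimate (Simon, 1982, Section C.1).

Our condition on the activation is univariate.

**Assumption 4 (Activation Function).** There are $\gamma>3/4$ and an integer $m_0\geq1$ such that every $G\in C^{m_0}(\mathbb R)$ supported in $[-1,1]$ satisfies

$$
\inf_{G_n\in\Sigma_n}\|G-G_n\|_{H^1(\mathbb R)}\lesssim n^{-\gamma}\|G\|_{C^{m_0}}.
$$

**Lemma 5 (Admissible Activations).** *Assumption 4 holds if $\sigma-\mathrm{ReLU}\in H^1(\mathbb R)$. It also holds if $\sigma'$ is a Schwartz function with nonzero integral.*

*Proof.* For ReLU, piecewise linear interpolation gives $\gamma=1$ and $m_0=2$. If $\sigma-\mathrm{ReLU}\in H^1(\mathbb R)$, then $\lambda^{-1}\sigma(\lambda\,\cdot)-\mathrm{ReLU}\to0$ in $H^1(\mathbb R)$ as $\lambda\to\infty$, so the same rate holds.

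In the second case, a multiple $\varphi$ of $\sigma(\cdot+1)-\sigma$ is a Schwartz function with integral one. Put $\lambda=n^{-4/5}$ and $\varphi_\lambda=\lambda^{-1}\varphi(\cdot/\lambda)$, and let $\|G\|_{C^{10}}\leq1$. Then $\|G-G*\varphi_\lambda\|_{H^1}\lesssim\lambda$. The $H^1(\mathbb R)$-valued function $\tau\mapsto G(\tau)\varphi_\lambda(\cdot-\tau)$ is supported in $[-1,1]$, and its tenth derivative has norm $O(\lambda^{-23/2})$. The trapezoidal rule with step $1/n$ thus approximates $G*\varphi_\lambda$ with $O(n)$ neurons and error $O(n^{-10}\lambda^{-23/2})=O(n^{-4/5})$. ∎

After decreasing $\gamma$ if necessary, we fix parameters

$$
\tfrac34<\alpha<\gamma<\tfrac56,\qquad \beta=\alpha-\tfrac12\in\big(\tfrac14,\tfrac13\big),\qquad u=\Big\lceil\frac d{\gamma-\alpha}\Big\rceil,\qquad m=u+2d+1.
$$

Nonzero ridge functions are not square integrable on $\mathbb R^d$. As in Abdeljawad and Dittrich (2024), we use a decaying weight, under which localized neurons have finite norm and can be sampled. Let $X$ be the Hilbert space with norm

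$$
\|f\|_X^2=\int_{\mathbb R^d}\big(|f|^2+|\nabla f|^2\big)\langle x\rangle^{-2u}\,dx.
$$

This norm is invariant under rotations. For $z\in\mathbb R^d$ and invertible matrices $S$ with $\|S\|\leq1$, we have

$$
\|f(\cdot-z)\|_X\lesssim\langle z\rangle^u\|f\|_X,\qquad \|f\circ S\|_X\leq|\det S|^{-1/2}\|f\|_X. \tag{1}
$$

These bounds follow from Peetre's inequality $\langle x+z\rangle\leq\sqrt2\langle x\rangle\langle z\rangle$ and from $\langle Sx\rangle\leq\langle x\rangle$, respectively.

### 2.2 Products and Convolutions of Bumps

Let $K\subset\mathbb R^d$ be closed, convex and symmetric about the origin, with nonempty interior. A real function $b\in C^m(\mathbb R^d)$ is *adapted to $K$ at $z$* if

$$
\operatorname{supp}b\subset z+K,\qquad |\partial_{v_1}\cdots\partial_{v_j}b|\leq1\quad\text{for }0\leq j\leq m,\ v_1,\dots,v_j\in K.
$$

If also $K\subset B$, we call $b$ a *bump* with body $K$ and centre $z$. With $\rho(K)$ denoting the inradius, a bump satisfies

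$$
\|b\|_{H^1}\lesssim|K|^{1/2}/\rho(K). \tag{2}
$$

Multiplying a bump by a function with $C^m(z+B)$ norm at most $A$ gives $O(A)$ times a bump with the same body and centre. We also use the cylinders $C_{e,s}=\{v:|L_ev|\leq s\}$.

**Lemma 6 (Calculus of Bumps).** *Let $b$ be adapted to a bounded set $K$ at $z$. The following statements hold with constants depending only on $d$ and $m$.*

*(i) If $b'$ is adapted to $K'$ at some point, then $bb'/C$ is adapted to $2(K\cap K')$ at any point of its support.*

*(ii) If $b'$ is adapted to $rB$ at $0$, then $(b*b')/(C|K\cap rB|)$ is adapted to $K+rB$ at $z$.*

*(iii) If $K\subset3B$, then $b$ is a sum of at most $C$ bounded multiples of bumps with body $(2K)\cap B$ and centres in $z+K$.*

*(iv) If $K\subset B$ and $s\leq1$, then $|2(K\cap C_{e,s})|\gtrsim s^3|K|$.*

*Proof.* Any two points of $(z+K)\cap(z'+K')$ differ by an element of $2(K\cap K')$. Together with the Leibniz rule, this proves (i). It also shows that $|(x+K)\cap rB|\leq2^d|K\cap rB|$ for all $x$. Statement (ii) follows by applying the identity

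$$
\partial_{v+w}(b*b')=(\partial_vb)*b'+b*(\partial_wb'),\qquad v\in K,\ w\in rB,
$$

repeatedly. For (iii), take a partition of unity formed by lattice translates of a smooth function supported in $B/2$, and apply (i).

For (iv), cover the unit ball of $\mathbb R^3$ by $O(s^{-3})$ balls of radius $s$. The preimage under $L_e$ of one of them meets $K$ in a set of volume $\gtrsim s^3|K|$. A translate of this set lies in $2(K\cap C_{e,s})$. ∎

### 2.3 Maurey Approximation of Series

In either of the Hilbert spaces $X$ and $H^1(\mathbb R)$, define

$$
[f]_\vartheta=\sup_{n\geq1}\,n^\vartheta\operatorname{dist}(f,\Sigma_{n-1}),
$$

where only networks belonging to the space are admitted. Then $\|f\|\leq[f]_\vartheta$. Affine changes of variables preserve $\Sigma_n$, so (1) and rotation invariance carry over to $[\cdot]_\vartheta$.

The next lemma is a version of Maurey's argument (Pisier, 1981) for series. Compare the rates for $\ell^p$ expansions in DeVore and Temlyakov (1996). The random selection of telescoping increments is familiar from unbiased multilevel estimation (Rhee and Glynn, 2015).

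**Lemma 7 (Summation of Approximable Functions).** *Let $\vartheta>1/2$ and $p=1/(\vartheta+1/2)$. If $\sum_i[f_i]_\vartheta^p<\infty$, then $\sum_if_i$ converges absolutely and*

$$
\Big[\sum_if_i\Big]_\vartheta^p\leq C_\vartheta\sum_i[f_i]_\vartheta^p.
$$

*Proof.* Put $\varepsilon_i=[f_i]_\vartheta$, discard zero terms, and normalize so that $\sum_i\varepsilon_i^p=1$. Since $p<1$, we have $\sum_i\|f_i\|\leq1$. Differences of near-best approximants from $\Sigma_{2^j-1}$ give

$$
f_i=\sum_{j\geq0}g_{ij},\qquad g_{ij}\in\Sigma_{3\cdot2^j},\qquad\|g_{ij}\|\leq4\varepsilon_i2^{-j\vartheta}.
$$

The double series converges absolutely, so it suffices to approximate its finite partial sums with uniform constants.

Given $n$, put $n_i=n\varepsilon_i^p$ and $\pi_{ij}=\min\{1,(n_i2^{-j})^{\vartheta+1/2}\}$. Independently replace each $g_{ij}$ by $g_{ij}/\pi_{ij}$ with probability $\pi_{ij}$, and by zero otherwise. The resulting random network is unbiased. Since $1<\vartheta+1/2<2\vartheta$, its expected width is at most

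$$
3\sum_{i,j}2^j\pi_{ij}\lesssim\sum_in_i=n,
$$

and its mean squared error is at most

$$
\sum_i\sum_{j:\,2^j>n_i}\frac{\|g_{ij}\|^2}{\pi_{ij}}\lesssim\sum_i\varepsilon_i^2n_i^{-2\vartheta}=n^{-2\vartheta}.
$$

The last step uses $2-2\vartheta p=p$. By Markov's inequality, some realization has width $O(n)$ and error $O(n^{-\vartheta})$. Bounded widths are covered by the zero network. ∎

## 3 Embedding Results for Bound States

This section has two parts. We first expand a bound state into bumps whose coefficients are small when their bodies are small. We then bound $[b]_\alpha$ for a bump $b$ in terms of its body.

### 3.1 Expansion into Bumps

We express $\psi$ as a Neumann series applied to a smoothed copy of itself, and split the potential and the Green function into scales. This scheme is due to Scholz and Yserentant (2017), who use Gaussians. Here we also need to track the volume and inradius of each term.

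Fix a smooth radial cutoff $\chi$ that equals one for $|y|\leq1/2$ and zero for $|y|\geq1$. We use the same letter in every dimension. With $\varphi(y)=(\chi(y)-\chi(2y))/|y|$, we have outside $\Gamma$

$$
V-E=V_0+\sum_e\sum_{s\in\mathbb D}s^{-1}V_{e,s},\qquad V_{e,s}(x)=q_e\,\varphi\big((L_ex-o_e)/s\big). \tag{3}
$$

The function $V_0$ and each of its derivatives are bounded. Each $V_{e,s}$ is a bounded multiple of a function adapted to $C_{e,s}$.

Let $c_d|x|^{2-d}$ be the fundamental solution of $-\Delta$. For $\delta\in\mathbb D$, put

$$
\mathcal G(x)=c_d|x|^{2-d}\chi(x/\delta)=\sum_{r\in\mathbb D,\ r\leq\delta}r^{2-d}\mathcal G_0(x/r), \tag{4}
$$

where $\mathcal G_0(x)=c_d|x|^{2-d}(\chi(x)-\chi(2x))$ is smooth and supported in $B$. The distribution $-\Delta\mathcal G$ is the Dirac mass minus a function $k_\delta\in C_c^\infty$. Convolving the eigenvalue equation with $\mathcal G$ gives

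$$
\psi=k_\delta*\psi+T\psi,\qquad Tf:=-\mathcal G*\big((V-E)f\big). \tag{5}
$$

For $r,s\in\mathbb D$ we write

$$
t=\max\{r,s\},\qquad\mu=\min\{r,s\}/t.
$$

Each pair $(t,\mu)$ comes from at most two pairs $(r,s)$. Hence

$$
\sum_{r,s\in\mathbb D}(t^\varepsilon\mu)^p<\infty\qquad\text{for all }\varepsilon,p>0. \tag{6}
$$

Since the cylinders restrict three coordinates,

$$
s^{-1}r^{2-d}\sup_x|(x+C_{e,2s})\cap rB|\lesssim s^{-1}r^2\min\{1,s/r\}^3=t\mu^2. \tag{7}
$$

Inserting (3) and (4) into $T$ therefore gives an absolutely convergent series of operators on $L^\infty$, with $\|T\|_{L^\infty\to L^\infty}\lesssim\sum_{r\leq\delta}\sum_st\mu^2$. By (6), this tends to zero as $\delta\to0$.

**Lemma 8 (Image of a Bump).** *Let $b$ be a bump with body $K_0$ and centre $z_0$. Then*

$$
Tb=\sum_{r\leq\delta}\sum_st\mu^2\,b_{r,s},
$$

*where each $b_{r,s}$ is a sum of at most $C$ bounded multiples of bumps. Their bodies $K$ and centres $z$ satisfy*

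$$
|z-z_0|\leq4,\qquad r\leq\rho(K)\lesssim t,\qquad s^3|K_0|\lesssim|K|\lesssim t^3.
$$

*All constants are independent of $\delta$.*

*Proof.* By Lemma 6(i), $bV_{e,s}$ is a bounded multiple of a function adapted to $K_1=2(K_0\cap C_{e,s})$ at a point of $z_0+B$. The same holds for $bV_0$ with $s=1$, because then $K_1=2K_0$.

By Lemma 6(ii) and (7), multiplication by $s^{-1}$ and convolution with $r^{2-d}\mathcal G_0(\cdot/r)$ produce $O(t\mu^2)$ times a function adapted to $K_2=K_1+rB$. We have $K_2\subset3B\cap C_{e,3t}$. Lemma 6(iii) splits this function into bumps with body $K=(2K_2)\cap B$. This body contains $rB$ and $K_1/2$, and it lies in $B\cap C_{e,6t}$. The lower bound for its volume follows from Lemma 6(iv). ∎

**Theorem 9 (Expansion of Bound States).** *Let $\psi$ be a bound state with decay rate $\kappa_0$. Let $0\leq\kappa_1<\kappa_0$ and $0<p\leq1$. There are bumps $b_{t,j}$, with bodies $K_{t,j}$ and centres $z_{t,j}$, such that*

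$$
\psi=\sum_{t\in\mathbb D}\psi_t,\qquad\psi_t=\sum_j\lambda_{t,j}\,e^{-\kappa_1|z_{t,j}|}\,\rho(K_{t,j})\Big(\frac{|K_{t,j}|}{t^3}\Big)^{\beta}b_{t,j},
$$

*with absolute convergence in $L^\infty$, and*

$$
\rho(K_{t,j})\lesssim t,\qquad|K_{t,j}|\lesssim t^3,\qquad\sup_{t\in\mathbb D}\sum_j|\lambda_{t,j}|^p<\infty.
$$

*Proof.* Define the cost of an expansion $\sum_jc_jb_j$ into bumps as

$$
\sum_j\big(|c_j|e^{\kappa_1|z_j|}|K_j|^{-\beta}\big)^p.
$$

An expansion of finite cost converges absolutely in $L^\infty$, so $T$ may be applied term by term. By Lemma 8, this multiplies the cost by at most

$$
C\sum_{r\leq\delta}\sum_s(t\mu^2s^{-3\beta})^p\leq C\sum_{r\leq\delta}\sum_s(t^{1-3\beta}\mu)^p.
$$

Here we used $s\geq t\mu$ and $3\beta<1$. By (6), we can fix $\delta$ so that both this factor and $\|T\|_{L^\infty\to L^\infty}$ are at most $1/2$.

Every derivative of $k_\delta*\psi$ is $O(e^{-\kappa_0|x|})$. A lattice partition of unity therefore gives an expansion of $k_\delta*\psi$ with finite cost and all bodies equal to $B$. By (5),

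$$
\psi=\sum_{l\geq0}T^l(k_\delta*\psi)\qquad\text{in }L^\infty,
$$

so $\psi$ also has an expansion of finite cost.

Insert this expansion into the right side of (5) and apply Lemma 8 once more. Let $\psi_t$ collect the terms with $\max\{r,s\}=t$ in this last application, and add $k_\delta*\psi$ to $\psi_1$. The bounds on the bodies follow from Lemma 8.

It remains to bound the coefficients. A term $c_0b_0$ with body $K_0$ and centre $z_0$ produces bumps with coefficients $O(|c_0|t\mu^2)$. Since $rs=t^2\mu$, their bodies satisfy

$$
\rho(K)(|K|/t^3)^\beta\gtrsim r(s/t)^{3\beta}|K_0|^\beta\geq t\mu|K_0|^\beta.
$$

The corresponding $\lambda$ thus obeys $|\lambda|\lesssim\mu\,|c_0|e^{\kappa_1|z_0|}|K_0|^{-\beta}$. For fixed $t$, the sum of $\mu^p$ over $(r,s)$ is bounded independently of $t$. Summing over the expansion of $\psi$ finishes the proof. ∎

### 3.2 Embedding of Bumps in the Approximation Class

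We begin with functions whose Fourier transform is supported in a dyadic box and its reflections. A single ridge function accounts for a whole ray of frequencies, so the longest side of the box does not enter the count of directions. We place the directions at equally spaced slopes, as in linogram sampling (Edholm and Herman, 1987), and shift the grid randomly (Cranley and Patterson, 1976).

**Lemma 10 (Frequency Boxes).** *Let Assumption 4 hold. Let $\Phi$ be supported in $\{\eta:\frac12\leq|\eta_l|\leq2\text{ for all }l\}$, with $\|\Phi\|_{C^u}\leq1$ and $\Phi(-\eta)=\overline{\Phi(\eta)}$. For $R_1,\dots,R_d\geq1$, put $R=\max_lR_l$, $M=R_1\cdots R_d/R$ and*

$$
f(x)=\int\Phi(\eta)\exp\Big(i\sum_lR_l\eta_lx_l\Big)\,d\eta.
$$

*Then $[f]_\alpha\lesssim R^{1/2}M^\beta$ in $X$.*

*Proof.* Assume that $R_1=R$ and write $x=(x_1,x')$. Plancherel's theorem and $R_l\geq1$ give

$$
\|\langle x\rangle^uf\|_{L^2}+\|\langle x\rangle^u\nabla f\|_{L^2}\lesssim A:=(R/M)^{1/2}. \tag{8}
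$$

We must show that $\operatorname{dist}(f,\Sigma_{n-1})\lesssim A(M/n)^\alpha$. For $n\leq M$ this follows from (8), so let $n>M$.

*Step 1: ridge representation.* Substitute $\eta_1=\tau$ and $\eta_l=\tau v_lR/R_l$ for $l\geq2$. This gives

$$
f(x)=\frac{R^{d-1}}M\int_{\mathbb R^{d-1}}g_v(x)\,dv,\qquad g_v(x)=G_v\big(R(x_1+v\cdot x')\big),
$$

with the real profiles

$$
G_v(y)=\int\Phi\big(\tau,(\tau v_lR/R_l)_{l\geq2}\big)|\tau|^{d-1}e^{i\tau y}\,d\tau.
$$

The profile vanishes unless $|v_l|\leq4R_l/R$ for all $l$. Two integrations by parts show that $|G_v^{(j)}(y)|\lesssim\langle y\rangle^{-2}$ for $j\leq m_0$, uniformly in $v$. Split $G_v$ by a partition of unity subordinate to the intervals $[k-1,k+1]$, $k\in\mathbb Z$. Since $2/(\gamma+1/2)>1$, Assumption 4 and Lemma 7 yield $[G_v]_\gamma\lesssim1$ in $H^1(\mathbb R)$.

For $G\in H^1(\mathbb R)$ and bounded $v$, we estimate the weight by $\langle x'\rangle^{-2u}$ and integrate first in $x_1$. We obtain

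$$
\|G(R(x_1+v\cdot x'))\|_X\lesssim R^{1/2}\|G\|_{H^1(\mathbb R)}.
$$

Consequently $[g_v]_\gamma\lesssim R^{1/2}$ in $X$.

*Step 2: discretization.* Let $\Lambda\geq1$, $h=1/(R\Lambda)$ and $J=M\Lambda^{d-1}$. For $U\in[0,1]^{d-1}$, consider the Riemann sum

$$
f_U=\frac1J\sum_{v\in h(\mathbb Z^{d-1}+U)}g_v.
$$

It has $O(J)$ nonzero terms. Lemma 7 gives

$$
[f_U]_\gamma\lesssim R^{1/2}J^{\gamma-1/2}\leq AM^\gamma\Lambda^d. \tag{9}
$$

*Step 3: discretization error.* The map $U\mapsto f_U$ is periodic, with Fourier coefficients

$$
F_k=\frac{R^{d-1}}M\int g_v\,e^{-2\pi ik\cdot v/h}\,dv,\qquad k\in\mathbb Z^{d-1}.
$$

In particular, $F_0=f$. Undoing the substitution shows that

$$
\hat F_k(\xi)=\hat f(\xi)\exp\big(-2\pi iR\Lambda\,k\cdot\xi'/\xi_1\big).
$$

Let a tilde denote the Fourier transform in $x_1$ alone. Then

$$
\tilde F_k(\xi_1,x')=\tilde f(\xi_1,x'-\zeta),\qquad\zeta=2\pi R\Lambda k/\xi_1,
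$$

and the same relation holds between $\nabla F_k$ and $\nabla f$. On the support we have $|\xi_1|\leq2R$, so $|\zeta|\geq\pi\Lambda|k|$. For $k\neq0$, Peetre's inequality gives

$$
\langle x'\rangle^{-u}\lesssim(\Lambda|k|)^{-u}\langle x'-\zeta\rangle^u.
$$

By Plancherel's theorem in $x_1$ and (8), it follows that $\|F_k\|_X\lesssim A(\Lambda|k|)^{-u}$. Parseval's identity in $U$ now yields

$$
\int_{[0,1]^{d-1}}\|f-f_U\|_X^2\,dU=\sum_{k\neq0}\|F_k\|_X^2\lesssim A^2\Lambda^{-2u}.
$$

Choose $U$ for which the integrand is at most its mean. Together with (9), this gives

$$
\operatorname{dist}(f,\Sigma_{n-1})\lesssim A\big(\Lambda^{-u}+\Lambda^d(M/n)^\gamma\big).
$$

For $\Lambda=(n/M)^{(\gamma-\alpha)/d}$, both terms in the bracket are at most $(M/n)^\alpha$. ∎

**Proposition 11 (Embedding of Bumps).** *Under Assumption 4, every bump $b$ with body $K$ and centre $z$ satisfies*

$$
[b]_\alpha\lesssim\langle z\rangle^u\rho(K)^{\beta-1/2}|K|^{-\beta}.
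$$

*Proof.* By (1), we may assume that $z=0$. John's theorem gives a centred ellipsoid $\mathcal E$ with $\mathcal E\subset K\subset\sqrt d\,\mathcal E$. After a rotation, its axes are the coordinate axes. Its semiaxes $\rho_l\leq1$ satisfy $\prod_l\rho_l\asymp|K|$ and $\min_l\rho_l\asymp\rho(K)$.

Write $b(x)=b_0(x_1/\rho_1,\dots,x_d/\rho_d)$. The function $b_0$ is supported in $\sqrt d\,B$ and bounded in $C^m$. Hence $\hat b_0(\zeta)$ and its derivatives up to order $u$ are $O(\langle\zeta\rangle^{-m})$.

Choose a smooth even function $\chi_0$ supported in $\{\frac12\leq|\tau|\leq2\}$ with $\sum_{D\in2^{\mathbb Z}}\chi_0(\tau/D)=1$ for $\tau\neq0$. Multiplying $\hat b_0$ by $\prod_l\chi_0(\zeta_l/D_l)$ gives a decomposition $b=\sum_Db_D$ over $D\in(2^{\mathbb Z})^d$. Put $\bar D=\max\{1,D_1,\dots,D_d\}$. Then $b_D$ is $O(\bar D^{u-m}\prod_lD_l)$ times a function of the form in Lemma 10, with $R_l=D_l/\rho_l$.

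Some $R_l$ may be less than one. We therefore apply Lemma 10 with $\max\{1,R_l\}$ in place of $R_l$, and then apply (1) with $S=\operatorname{diag}(\min\{1,R_l\})$. Note that

$$
\max\{1,R_l\}\leq\bar D/\rho_l,\qquad\min\{1,R_l\}\geq\min\{1,D_l\},
$$

and that the bound of Lemma 10 equals $R^{1/2-\beta}(R_1\cdots R_d)^\beta$. We obtain

$$
[b_D]_\alpha\lesssim\rho(K)^{\beta-1/2}|K|^{-\beta}\;\bar D^{\,u-m+2d}\prod_l\min\{1,D_l\}^{1/2}.
$$

Since $u-m+2d=-1$, every positive power of the factor depending on $D$ is summable. Lemma 7 completes the proof. ∎

## 4 Approximation of Wave Functions

We now combine the two embedding results into the upper bound. The lower bound is independent of Section 3 and is proved on three-dimensional slices. The last subsection treats ground states.

### 4.1 Upper Bound

**Theorem 12 (Approximation in the Weighted Sobolev Space).** *Let Assumption 4 hold, let $\psi$ be a bound state with decay rate $\kappa_0$, and let $0\leq\kappa<\kappa_0$. Then*

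$$
\inf_{g\in\Sigma_n}\|e^{\kappa\langle x\rangle}\psi-g\|_X\lesssim n^{-3/4}.
$$

*Proof.* Apply Theorem 9 with $\kappa<\kappa_1<\kappa_0$ and $p=1/(\alpha+1/2)$, and put $f_t=e^{\kappa\langle x\rangle}\psi_t$. Multiplication by $e^{\kappa\langle x\rangle}$ turns a bump with centre $z$ into $O(e^{\kappa|z|})$ times a bump with the same body. This factor and the factor $\langle z\rangle^u$ of Proposition 11 are absorbed by $e^{-\kappa_1|z|}$.

By (2) and $|K_{t,j}|\lesssim t^3$,

$$
\|f_t\|_X\lesssim\sum_j|\lambda_{t,j}|\,|K_{t,j}|^{1/2}\lesssim t^{3/2}. \tag{10}
$$

By Proposition 11, the value of $[\cdot]_\alpha$ on the $j$th term of $f_t$ is at most a constant times

$$
|\lambda_{t,j}|\,\rho(K_{t,j})^{1/2+\beta}\,t^{-3\beta}\lesssim|\lambda_{t,j}|\,t^{1/2-2\beta}=|\lambda_{t,j}|\,t^{3/2-2\alpha}.
$$

Lemma 7 gives $[f_t]_\alpha\lesssim t^{3/2-2\alpha}$. This exponent is negative. A second application of Lemma 7 therefore leads to a geometric sum dominated by its smallest scale:

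$$
\Big[\sum_{t\geq n^{-1/2}}f_t\Big]_\alpha\lesssim n^{\alpha-3/4}.
$$

Thus this partial sum is within $O(n^{-3/4})$ of $\Sigma_n$. By (10), the remaining scales have total norm $O(n^{-3/4})$. ∎

For $\kappa>0$, multiplication by $e^{-\kappa\langle x\rangle}$ maps $X$ boundedly into $H^1(\mathbb R^d)$. This proves Theorem 1(i). The case $\kappa=0$ gives the same rate on every bounded domain without an envelope.

### 4.2 Lower Bound

We first treat a cusp on the unit ball $B_3\subset\mathbb R^3$. The use of orthogonal polynomials for ridge approximation on a ball is classical. See Petrushev (1998) and, for lower bounds for radial functions, Konovalov et al. (2008).

Let $P_k$ be the Legendre polynomials and put $U_k=P_{k+1}'$. Let $\Pi_k$ be the space of homogeneous polynomials of degree $k$, restricted to the sphere $S^2$ with normalized measure $d\eta$. We use the following standard facts, for which we refer to Petrushev (1998).

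- For $\theta\in S^2$, the function $U_k(\theta\cdot y)$ is orthogonal in $L^2(B_3)$ to all polynomials of degree less than $k$.
- The reproducing kernel of $\Pi_k$ is $U_k(\theta\cdot\eta)$, and $\dim\Pi_k=U_k(1)=(k+1)(k+2)/2$.
- With $\nu_k=4\pi/(2k+3)$,

$$
\int_{B_3}U_k(\theta\cdot y)U_k(\eta\cdot y)\,dy=\nu_kU_k(\theta\cdot\eta). \tag{11}
$$

We also use Jackson's inequality: every $F\in H^l(B_3)$ is within $O(k^{-l}\|F\|_{H^l})$, in $L^2(B_3)$, of a polynomial of degree less than $k$.

**Lemma 13 (Lower Bound for a Cusp).** *For all $c\in\mathbb R$, $A\in H^3(B_3)$, $n\geq1$ and $g\in\mathcal R_n$ on $\mathbb R^3$,*

$$
|c|\,n^{-3/4}\lesssim\big\|c|y|+A-g\big\|_{H^1(B_3)}+n^{-1}\|A\|_{H^3(B_3)},
$$

*with an absolute constant.*

*Proof.* We construct a test function that annihilates $g$ but detects the cusp. Let $\theta_1,\dots,\theta_n\in S^2$ be the directions of $g$. Choose the least $j$ with $D:=\dim\Pi_j\geq2n$, so that $j\asymp\sqrt n$.

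Let $Q$ be a standard Gaussian element of the subspace of $\Pi_j$ that vanishes at all $\theta_i$. This subspace has dimension at least $D/2$, and $Q(\eta)$ has variance at most $D$ at every point. Hence

$$
\mathbb E\int Q^2\,d\eta\geq D/2,\qquad\mathbb E\|Q^2\|_{L^2(S^2)}\leq\sqrt3\,D.
$$

Some realization therefore satisfies $\int Q^2>\frac14\|Q^2\|_{L^2}$. Normalizing its square gives $Y\in\Pi_{2j}$ with

$$
\|Y\|_{L^2(S^2)}=1,\qquad\int Y\,d\eta>\tfrac14,\qquad Y(\theta_i)=0\ \text{ for all }i.
$$

For even $k\geq2j$ we have $Y\in\Pi_k$. Define

$$
\Theta_k(y)=\int Y(\eta)U_k(\eta\cdot y)\,d\eta.
$$

These functions are mutually orthogonal. By (11), $\|\Theta_k\|_{L^2}^2=\nu_k$, and the inner product of $\Theta_k$ with $U_l(\theta\cdot y)$ is $\nu_kY(\theta)$ for $l=k$ and zero otherwise. Approximating the profiles of $g$ uniformly by polynomials shows that $\Theta_k\perp g$.

By rotation invariance, $\int_{B_3}|y|\Theta_k\,dy=I_k\int Y\,d\eta$, where

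$$
I_k=\int_{B_3}|y|\,U_k(y_1)\,dy=\frac{2\pi}3\int_{-1}^1(1-|\tau|^3)P_{k+1}'(\tau)\,d\tau=4\pi\int_0^1\tau^2P_{k+1}(\tau)\,d\tau.
$$

For even $k\geq2$, the Legendre moment formula (Gradshteyn and Ryzhik, 2007, 7.126) and the reflection formula for the gamma function give

$$
|I_k|=\sqrt\pi\,\frac{\Gamma((k-1)/2)}{\Gamma(k/2+3)}\asymp k^{-7/2}.
$$

Let $\Theta=\sum_k\operatorname{sign}(I_k)\Theta_k$, summed over even $k\in[2j,4j]$. Then $\|\Theta\|_{L^2}\lesssim1$ and $\int|y|\Theta\gtrsim j^{-5/2}$. Moreover, $\Theta$ is orthogonal to $g$ and to all polynomials of degree less than $2j$. Jackson's inequality yields

$$
|c|j^{-5/2}\lesssim\Big|\int(c|y|+A-g)\Theta\Big|+\Big|\int A\Theta\Big|\lesssim j^{-1}\big\|c|y|+A-g\big\|_{H^1}+j^{-3}\|A\|_{H^3}.
$$

Multiplying by $j\asymp\sqrt n$ proves the lemma. ∎

The cusp of a wave function at a simple collision was identified by Kato (1957), and its analytic structure by Fournais et al. (2009). We need only a weak form of these results, which we derive in the next proof.

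**Theorem 14 (Lower Bound for Bound States).** *Let $\omega$ be smooth and positive, and let $x_0$ lie on exactly one $\Gamma_e$. There is a neighbourhood $\mathcal W$ of $x_0$ in $\Gamma_e$ such that*

$$
n^{-3/4}\|\psi\|_{L^2(\mathcal W)}\leq C\big(\|\psi-\omega g\|_{H^1(\mathbb R^d)}+n^{-1}\|\psi\|_{H^1(\mathbb R^d)}\big) \tag{12}
$$

*for all bound states $\psi$ with energy $E$ and all $g\in\mathcal R_n$. The constant does not depend on $\psi$, $g$ or $n$. For $N=1$, the norm on the left means $|\psi(x_0)|$.*

*Proof.* Take orthonormal coordinates $(y,w)\in\mathbb R^3\times\mathbb R^{d-3}$ centred at $x_0$, with $y=L_ex-o_e$. Choose a product of balls $\Omega=\varepsilon B_3\times\mathcal W$ whose closure meets no other collision subspace. Put $F=q_e|y|/2$ and $\phi=e^{-F}\psi$. Since $\Delta F=q_e/|y|$, we have near $\overline\Omega$

$$
\Delta\phi=-q_e\frac y{|y|}\cdot\nabla_y\phi+V_1\phi,\qquad V_1=V-\frac{q_e}{|y|}-E-\frac{q_e^2}4,
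$$

where $V_1$ is smooth. The right side lies in $L^2_{\mathrm{loc}}$, so $\phi\in H^2_{\mathrm{loc}}$. Hardy's inequality in $y$ then gives $|y|^{-1}\nabla\phi\in L^2_{\mathrm{loc}}$. Thus the right side lies in $H^1_{\mathrm{loc}}$, and interior elliptic estimates give $\|\phi\|_{H^3(\Omega)}\lesssim\|\psi\|_{H^1}$.

Write

$$
\frac\psi\omega=\cosh(F)\frac\phi\omega+|y|\,\phi_1,\qquad\phi_1=\frac{\sinh F}{|y|}\,\frac\phi\omega.
$$

Both $\cosh F$ and $(\sinh F)/|y|$ are smooth. For almost every $w$, the slice $\phi_1(\cdot,w)$ therefore belongs to $H^3(\varepsilon B_3)$, which embeds in $C^1$. Its value at the origin is

$$
c(w)=\frac{q_e\,\psi(0,w)}{2\,\omega(0,w)}.
$$

The $y$-derivatives of $|y|(\phi_1-c(w))$ up to order three are bounded by a constant times

$$
|y|^{-1}\|\phi_1(\cdot,w)\|_{C^1}+|\nabla_y^2\phi_1|+|\nabla_y^3\phi_1|.
$$

This is square integrable in three dimensions. Hence

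$$
(\psi/\omega)(y,w)=c(w)|y|+A_w(y),\qquad\|A_w\|_{H^3}\lesssim\|\phi(\cdot,w)\|_{H^3}.
$$

On each slice, $g$ is a sum of $n$ ridge functions of $y$. Apply Lemma 13, rescaled to $\varepsilon B_3$, and take the $L^2$ norm in $w$. Since $\|\psi/\omega-g\|_{H^1(\Omega)}\lesssim\|\psi-\omega g\|_{H^1}$, this gives (12). ∎

Points lying on exactly one $\Gamma_e$ are dense in $\Gamma$. If $\psi$ does not vanish identically on $\Gamma$, continuity lets us choose $x_0$ with $\psi(x_0)\neq0$. Then (12) proves Theorem 1(ii) for large $n$. The remaining values of $n$ follow because the error is nonincreasing in $n$.

### 4.3 Ground States and Variational Energies

Antisymmetric ground states change sign, so positivity cannot be used to verify the hypothesis of the lower bound. We use instead a finite-difference form of the classical sum rule that relates the total momentum to the electron density at the nuclei (Bethe and Salpeter, 1957).

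Let $E$ be the ground state energy of the sector, and put

$$
\mathfrak q(f,g)=\int\nabla f\cdot\nabla g+(V-E)fg\,dx.
$$

By Hardy's inequality this form is bounded on $H^1$. It is nonnegative on the sector.

**Proposition 15 (Ground States Have a Cusp).** *No ground state vanishes identically on $\Gamma$.*

*Proof.* Suppose that a ground state $\psi$ vanishes on $\Gamma$. Let $\mathfrak n$ be its electron density, that is, the sum of the $N$ one-particle marginals of $\psi^2$. It is continuous by dominated convergence, and $\mathfrak n(a_\nu)=0$ for all $\nu$.

For $h\in\mathbb R^3$, put $\mathbf h=(h,\dots,h)$ and $\psi_h=\psi(\cdot+\mathbf h)$. This function belongs to the sector. Translation by $\mathbf h$ changes only the nuclear part of the energy, so

$$
\mathfrak q(\psi_h,\psi_h)=\sum_\nu Z_\nu\int_{\mathbb R^3}\mathfrak n(a_\nu+y)\Big(\frac1{|y|}-\frac1{|y-h|}\Big)dy.
$$

By Newton's theorem, the mean of this expression over $|h|=\varepsilon$ equals

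$$
\sum_\nu Z_\nu\int_{|y|<\varepsilon}\mathfrak n(a_\nu+y)\Big(\frac1{|y|}-\frac1\varepsilon\Big)dy=o(\varepsilon^2). \tag{13}
$$

Let $\phi\in C_c^\infty(\mathbb R^d\setminus\Gamma)$ belong to the sector, and put $\mathcal F=\sum_i\nabla_{x_i}V$. Since $\psi_h$ solves the equation with the translated potential,

$$
\mathfrak q(\psi_h,\phi)=\int\big(V(x)-V(x+\mathbf h)\big)\psi_h\phi\,dx=-h\cdot\int\mathcal F\psi\phi\,dx+o(|h|).
$$

Average the Cauchy–Schwarz inequality $\mathfrak q(\psi_h,\phi)^2\leq\mathfrak q(\psi_h,\psi_h)\,\mathfrak q(\phi,\phi)$ over $|h|=\varepsilon$. By (13), we obtain $\int\mathcal F\psi\phi=0$.

Both $\mathcal F$ and $\Gamma$ are invariant under permutations of the electrons. Replacing $\phi$ by $\mathcal A\phi$ therefore extends this identity to all $\phi\in C_c^\infty(\mathbb R^d\setminus\Gamma)$. Thus $\mathcal F\psi=0$ outside $\Gamma$. However,

$$
\mathcal F(x)=\sum_{i,\nu}Z_\nu\frac{x_i-a_\nu}{|x_i-a_\nu|^3}
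$$

is real analytic and not identically zero on the connected set $\mathbb R^d\setminus\Gamma$. It is therefore nonzero almost everywhere. This forces $\psi=0$, a contradiction. ∎

This completes the proof of Theorem 1.

*Proof of Corollary 2.* Take an approximant $\omega g$ of $\psi$ from Theorem 1(i), with width $\lfloor n/N!\rfloor$. The envelope is symmetric, and $\mathcal A$ is an orthogonal projection in $H^1$. Hence $f=\omega\mathcal Ag$ lies in the sector, $\mathcal Ag\in\Sigma_n$, and $\|f-\psi\|_{H^1}\lesssim n^{-3/4}$. We have

$$
\mathfrak q(f,f)=\mathfrak q(f-\psi,f-\psi)\lesssim n^{-3/2}
$$

and $\|f\|_{L^2}\to\|\psi\|_{L^2}$. This proves the upper bound.

For the lower bound, let $\mathcal E_0$ be the finite-dimensional space spanned by the ground states. By Proposition 15, the seminorms $\|\cdot\|_{L^2(\mathcal W)}$ from Theorem 14 have no common nonzero null vector in $\mathcal E_0$. Finitely many of them therefore sum to a norm on $\mathcal E_0$. Summing the corresponding inequalities (12) gives, for large $n$,

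$$
\|\psi'-\omega g\|_{H^1}\gtrsim n^{-3/4}\|\psi'\|_{L^2}\qquad\text{for all }\psi'\in\mathcal E_0,\ g\in\mathcal R_n. \tag{14}
$$

Let $f=\omega g$ be a trial function with $\|f\|_{L^2}=1$, and let $\psi'$ be its $L^2$ projection onto $\mathcal E_0$. The spectral gap above $E$ and Hardy's inequality give

$$
\mathfrak q(f,f)\gtrsim\|f-\psi'\|_{H^1}^2.
$$

If $\|\psi'\|_{L^2}\geq1/2$, the right side is $\gtrsim n^{-3/2}$ by (14). Otherwise it is at least $3/4$. ∎

## References

A. Abdeljawad and T. Dittrich. Weighted Sobolev approximation rates for neural networks on unbounded domains. arXiv preprint, 2024.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

H. A. Bethe and E. E. Salpeter. *Quantum Mechanics of One- and Two-Electron Atoms*. Springer, 1957.

R. Cranley and T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. *SIAM J. Numer. Anal.*, 13, 1976.

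R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5, 1996.

M. Dus and V. Ehrlacher. Two-layers neural networks for Schrödinger eigenvalue problems. arXiv:2409.01640, 2024.

P. R. Edholm and G. T. Herman. Linograms in image reconstruction from projections. *IEEE Trans. Med. Imaging*, 6, 1987.

V. Ehrlacher. Cut-off Jastrow factors and spectral Barron regularity of Coulombic electronic wave functions. arXiv:2607.02492, 2026.

S. Fournais, M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof, and T. Ø. Sørensen. Analytic structure of many-body Coulombic wave functions. *Comm. Math. Phys.*, 289, 2009.

I. S. Gradshteyn and I. M. Ryzhik. *Table of Integrals, Series, and Products*. Academic Press, 7th edition, 2007.

J. Hermann, Z. Schätzle, and F. Noé. Deep-neural-network solution of the electronic Schrödinger equation. *Nature Chemistry*, 12, 2020.

T. Kato. On the eigenfunctions of many-particle systems in quantum mechanics. *Comm. Pure Appl. Math.*, 10, 1957.

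V. N. Konovalov, D. Leviatan, and V. E. Maiorov. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. *J. Approx. Theory*, 152, 2008.

C. Marcati, J. A. A. Opschoor, P. C. Petersen, and C. Schwab. Exponential ReLU neural network approximation rates for point and edge singularities. *Found. Comput. Math.*, 23, 2023.

P. Ming and H. Yu. Barron regularity of many particle Schrödinger eigenfunctions. arXiv:2508.17722, 2025.

P. Ming and H. Yu. Sharp Barron regularity results for Coulombic many-electron wave functions. arXiv:2608.22252, 2026a.

P. Ming and H. Yu. Sharp mixed spectral Barron regularity of Coulombic many-electron wave functions. arXiv:2609.00872, 2026b.

P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.*, 30, 1998.

D. Pfau, J. S. Spencer, A. G. D. G. Matthews, and W. M. C. Foulkes. Ab initio solution of the many-electron Schrödinger equation with deep neural networks. *Phys. Rev. Research*, 2, 2020.

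G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 2015.

S. Scholz and H. Yserentant. On the approximation of electronic wavefunctions by anisotropic Gauss and Gauss–Hermite functions. *Numer. Math.*, 136, 2017.

J. W. Siegel and J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Appl. Comput. Harmon. Anal.*, 58, 2022.

B. Simon. Schrödinger semigroups. *Bull. Amer. Math. Soc.*, 7, 1982.

H. Yserentant. *Regularity and Approximability of Electronic Wave Functions*. Lecture Notes in Mathematics 2000. Springer, 2010.

H. Yserentant. The regularity of electronic wave functions in Barron spaces. *ESAIM Math. Model. Numer. Anal.*, 60, 2026.
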